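# Single-Loop Rate Control with Pairwise and Nested Inter-session Network Coding in Acyclic Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study utility maximization for $N$ unicast sessions in a directed acyclic network in which packets of different sessions may be combined. Khreishah, Wang and Shroff gave a distributed algorithm for the pairwise inter-session network coding (PINC) region. It can require exponentially many variables, and its convergence is proved as the length of an inner loop tends to infinity. We give a synchronous single-loop algorithm that converges to the PINC optimum for concave nondecreasing utilities. An iteration takes polynomially many real-arithmetic operations and one scalar maximization per source, and the error of the averaged rates is $O(1/T)$. For weighted proportional fairness, the number of iterations needed for accuracy $\varepsilon$ is polynomial in the network size and $1/\varepsilon$, and does not depend on the capacities. We prove the same guarantees for a larger region, in which two-symbol codes are relayed and nested to any depth. This version uses network-wide exchange of weights and long coding blocks. On a family of bounded-degree networks, the nested region is the whole capacity region, and its maximum throughput is at least $N/2$ times that of PINC.**

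***Index Terms*—Inter-session network coding, multiple unicast sessions, rate control, distributed algorithm, nested codes, convergence rate.**

## I. Introduction and Related Work

Utility maximization is a standard way to share a network fairly: links announce prices, and sources respond by adjusting their rates [2]. Coding across sessions enlarges the set of rates from which the sources can choose. In the butterfly network, for instance, two sessions share one transmission on a bottleneck. A rate controller must then decide where to code as well as how fast to send.

Khreishah, Wang and Shroff [1] posed this problem for the PINC region. The region superposes paths and end-to-end codes that carry one symbol from each of two sessions. Their main result [1, Theorem 2] states that a proximal dual method, Algorithm $\mathcal A$, converges to the PINC optimum when the number $K$ of inner updates tends to infinity. No convergence rate is given. The algorithm has a variable for every path and every six-path coding configuration, and its admissible link step size decreases with their number. Moreover, PINC never gives more than twice the throughput of routing.

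General optimization methods address the inner loop. Finite inner loops are analyzed by Lin and Shroff [5], whose approach is suggested in [1], and by Chen and Loris [7]. Yu and Neely [6] and Chambolle and Pock [8] give single-loop methods with $O(1/T)$ error. Applied directly to the formulation of [1], all of these still handle exponentially many variables.

On the coding side, Traskov et al. [9] describe a butterfly-based region by a linear program of polynomial size. Back-pressure algorithms for such regions appear in [10], [11], with polynomial running time in [11]. These regions omit the grail, which PINC includes, and they combine at most two source symbols in a transmission. Cui et al. [12] allow more general mixing, but their method involves a discrete constraint satisfaction problem.

Our contributions, all for acyclic networks with synchronous updates, are the following.

1) We solve the optimization problem of [1] with one price update per iteration, polynomial work per iteration, and messages between adjacent nodes only. The rates converge, and their averages have an explicit $O(1/T)$ error bound. For weighted proportional fairness, this bound does not involve the capacities.

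2) We allow the connections created by a two-symbol code to serve as links for further codes. We show that the resulting *nested region* is described exactly by a linear program of polynomial size. The same algorithm, with network-wide exchange of weights, optimizes over it. The key estimate is a capacity-independent bound on the amount of nesting that is needed (Proposition 2).

3) We show that nesting can increase the throughput by a factor of $N/2$ over PINC, and over every scheme that combines at most two source symbols per transmission. No coding scheme can gain more than a factor of $N$ over PINC.

Several ingredients are borrowed. The classification of two-symbol codes is due to Wang and Shroff [3] and Cai et al. [4]. Our iteration is the entropic form of the method in [8], and Lemma 2 is its basic estimate. Product-form path weights appear in [15], [16], scaling by bottleneck capacities in [17], and fast evaluation of derivatives in [18]. Using the source-sink pairs of one code as links of another is a known way to amplify coding gains [14], and unbounded gains in directed networks go back to Li and Li [13]. Here the task is to optimize over all such compositions in a given network. Convergence of a related entropic method without a unique optimum was proved by Orabona [19]; we give a direct argument for our primal variables.

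Section II defines the two regions, and Section III gives them a common formulation. Section IV presents the algorithm and the main theorem. Section V covers its implementation, Section VI its gain and complexity, and Section VII concludes. The longer proofs are in the appendices.

## II. Settings and Preliminaries

### A. System Settings

The network $G=(V,E)$ is a weakly connected directed acyclic graph, possibly with parallel links. Link $e$ has capacity $C_e>0$, and $h$ is the largest number of links on a path. We write $u\preceq v$ if there is a path from $u$ to $v$, possibly with no links, and $u\prec v$ if also $u\ne v$.

A *virtual link* is an element of $\mathcal V=\{(u,v):u\prec v\}$. Its *width* $F_{uv}$ is the maximum, over paths from $u$ to $v$, of the smallest capacity on the path.

Session $i\in\{1,\dots,N\}$ has terminals $(s_i,t_i)\in\mathcal V$ and width $F_i=F_{s_it_i}$. Its utility $U_i$ is finite, concave and nondecreasing on $(0,\infty)$. We set $U_i(0)=\lim_{R\downarrow0}U_i(R)$, which may be $-\infty$, and $U(R)=\sum_iU_i(R_i)$.

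Control messages may cross a link in either direction. Computation is exact, and each real arithmetic operation, exponential or power has unit cost.

### B. Preliminary Results

We use two patterns on the vertices $1,\dots,6$, writing $ab$ for an arc from $a$ to $b$.

| Pattern | Inner arcs |
|---|---|
| Butterfly | 13, 23, 34, 45, 46, 15, 26 |
| Grail | 12, 23, 34, 45, 56, 14, 36 |

Each pattern also has four terminal arcs. The first source feeds vertex 1, and its sink is fed by vertex 6. The second source feeds vertex 2, and its sink is fed by vertex 5. If every vertex forwards the XOR of what it receives, each sink obtains its own symbol.

A *placement* of a pattern, for two given source-sink pairs, maps the six vertices to nodes $v_1,\dots,v_6$. It maps the eleven arcs to paths with the corresponding endpoints. Nodes may coincide, and paths may overlap or have no links.

*Theorem 1 ([3], [4]):* Consider an acyclic multigraph with source-sink pairs $(s_1,t_1)$ and $(s_2,t_2)$. Each source has one symbol and each edge carries one symbol, over a common alphabet with at least two letters.

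(a) Suppose there are triples of paths $\{P_{s_1t_1},P_{s_2t_2},P_{s_2t_1}\}$ and $\{P'_{s_1t_1},P'_{s_2t_2},P'_{s_1t_2}\}$ such that neither triple uses an edge more than twice. Then a linear code delivers both symbols.

(b) Suppose some zero-error code delivers both symbols. Then the pairs are joined by two edge-disjoint paths, or, for one of the two orders of the pairs, there is a butterfly or grail placement whose eleven paths are edge-disjoint.

Coinciding terminals are covered by attaching private terminals through auxiliary edges and contracting these edges afterwards.

### C. Superposition and Nesting

A *pairwise inter-session coding configuration* (PICC) for sessions $i\ne j$ consists of two triples of paths in $G$ with the endpoints listed in Theorem 1(a). If the triples use link $e$ respectively $m$ and $m'$ times, the load of the PICC on $e$ is $\max\{\lceil m/2\rceil,\lceil m'/2\rceil\}$. It provides one unit of rate to each of its two sessions. The PINC region $\mathcal R_{\rm P}$ of [1] consists of the rates obtained from nonnegative combinations of paths and PICCs that respect the capacities.

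For nesting, fix a duration $L$ and start with $\lfloor LC_e\rfloor$ unit edges for each link $e$. A *step* chooses a set of current edges and one or two pairs in $\mathcal V$, such that some zero-error code on these edges delivers one symbol for each pair. It removes the chosen edges and inserts one edge for each pair. Later steps may use the inserted edges.

After finitely many steps, distinct edges from $s_i$ to $t_i$ are assigned to the sessions. A session that receives $m_i$ edges has rate $m_i/L$. The *nested region* $\mathcal R_{\rm N}$ is the closure of the rate vectors obtained in this way. Section V-C shows that these rates are achievable. Paths and PICCs are single steps, so $\mathcal R_{\rm P}\subseteq\mathcal R_{\rm N}$.

## III. Problem Formulation

We describe each region by a set $\mathcal E$ of *priced links* and a finite set of *activities*. One unit of activity $c$ places a net load $H_{ec}$ on $e\in\mathcal E$ and provides rate $A_{ic}$ to session $i$.

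*PINC model.* Here $\mathcal E=E$ and $F_e=C_e$. The activities are the paths of each session and the placements for each ordered pair of distinct sessions. The load $H_{ec}$ is the number of paths of $c$ that contain $e$. We set $A_{ic}=1$ if $c$ serves session $i$, and $A_{ic}=0$ otherwise. The *inputs* of $c$ are the links it uses.

*Nested model.* Here $\mathcal E=\mathcal V$. For $e=(u,v)$, let $F_e=F_{uv}$, and let $C_e$ be the total capacity of the physical links from $u$ to $v$, possibly zero. There are three kinds of activities.

- A *delivery* for session $i$ has input $(s_i,t_i)$ and no output.
- A *splice*, for $a\prec b\prec d$, has inputs $(a,b),(b,d)$ and output $(a,d)$.
- A *coding activity* consists of a pattern and nodes $v_1,\dots,v_6$ with $v_a\preceq v_b$ for each inner arc $ab$. Its inputs are these seven pairs $(v_a,v_b)$. Its outputs are $(v_1,v_6)$ and $(v_2,v_5)$. Pairs of the form $(u,u)$ are omitted.

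The net load $H_{ec}$ is the number of inputs equal to $e$ minus the number of outputs equal to $e$. We set $A_{ic}=1$ if $c$ is the delivery for session $i$, and $A_{ic}=0$ otherwise.

*Proposition 1:* In each model, the corresponding region equals

$$\mathcal R=\{Ax:\ x\ge0,\ Hx\le C\}.\tag{1}$$

If $R\in\mathcal R$ and $0\le R'\le R$, then $R'\in\mathcal R$.

The proof is in Appendix E. We call $x$ *feasible* if it satisfies the constraints in (1). Our problem is

$$U^*=\max_{R\in\mathcal R}U(R).\tag{2}$$

In the PINC model, this is the problem of [1].

To remove the dependence on capacities, we measure each activity in units of its narrowest input. Let $b_c$ be the minimum of $F_e$ over the inputs $e$ of $c$, with $b_c=\infty$ if there are none. Define the set of scales

$$\mathcal D=\{2^{\lfloor\log_2C_e\rfloor}:e\in E\},\qquad |\mathcal D|\le|E|.$$

The *catalog* $\mathcal K$ contains an idle element $0$ and all pairs $(c,\sigma)$ with $\sigma\in\mathcal D$ and $\sigma\le b_c$. A vector $y\ge0$ on $\mathcal K$ represents the activity rates $x_c=\sum_\sigma\sigma y_{c\sigma}$.

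We use the following constants.

| Model | $B$ | $\Lambda$ | $\Theta$ |
|---|---|---|---|
| PINC | $2\lvert E\rvert$ | $16h+2$ | $\ln(4N^2)+12h\ln(\lvert E\rvert+1)$ |
| Nested | $4\lvert V\rvert\lvert E\rvert$ | $53$ | $\ln\big(\lvert E\rvert(N+4\lvert V\rvert^6)\big)$ |

Put $\Gamma=B\sqrt{\Lambda\Theta}$, and let $n=|\mathcal E|+N$ be the number of prices.

*Proposition 2:* Every $R\in\mathcal R$ equals $Ax$ for a feasible $x$ represented by a vector in

$$Y=\Big\{y\ge0:\ \sum_{k\in\mathcal K}y_k=B\Big\}.$$

The proof is in Appendix F. In particular, $\mathcal R$ is compact, and the maximum in (2) is attained.

## IV. The Rate Control Algorithm

The algorithm does not store $y$. Each priced link keeps a weight $w_e>0$, and each source keeps a weight $g_i>0$. These weights define

$$Z=1+\sum_{(c,\sigma)\in\mathcal K}\prod_ew_e^{\sigma H_{ec}}\prod_ig_i^{\sigma A_{ic}},\qquad
y_{c\sigma}=\frac BZ\prod_ew_e^{\sigma H_{ec}}\prod_ig_i^{\sigma A_{ic}},\tag{3}$$

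and $y_0=B/Z$. The loads $\ell=Hx$ and the provided rates $r=Ax$ are then

$$\ell_e=Bw_e\frac{\partial\ln Z}{\partial w_e},\qquad r_i=Bg_i\frac{\partial\ln Z}{\partial g_i}.\tag{4}$$

*Algorithm $\mathcal C$:*

- Initialization phase: Choose any $\alpha>0$ and set $\eta=1/(4\alpha B\Lambda)$. Set all weights to 1 and all prices $\lambda_e(0),\nu_i(0)$ to 0. Compute $\ell(0)$ and $r(0)$ from (4).
- Iteration phase: For $\tau=0,1,\dots$, perform the following steps.

  1) Multiply $w_e$ by $\exp(-\eta\lambda_e(\tau)/F_e)$ and $g_i$ by $\exp(\eta\nu_i(\tau)/F_i)$.

  2) Compute $\ell(\tau+1)$ and $r(\tau+1)$ from (4).

  3) The tail of each priced link sets
  $$\lambda_e(\tau+1)=\Big[\lambda_e(\tau)+\frac{\alpha}{F_e}\big(2\ell_e(\tau+1)-\ell_e(\tau)-C_e\big)\Big]^+.$$

  4) With $\tilde r_i=2r_i(\tau+1)-r_i(\tau)$, source $i$ sets
  $$R_i(\tau+1)=\arg\max_{z\ge0}\Big\{U_i(z)-\frac{\nu_i(\tau)z}{F_i}-\frac{\alpha(z-\tilde r_i)^2}{2F_i^2}\Big\},$$
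  $$\nu_i(\tau+1)=\nu_i(\tau)+\frac{\alpha}{F_i}\big(R_i(\tau+1)-\tilde r_i\big).$$

Only source $i$ needs to know $U_i$.

To state the error bounds, fix an optimal $R^*$ and let

$$\Omega=\sum_{i:R_i^*>0}R_i^*U_i'(R_i^*),\qquad Q=12\Gamma+\frac{4\sqrt n\,\Omega}{\alpha},$$

where $U_i'$ is the left derivative. The algorithm does not use $\Omega$.

*Theorem 2:* Under the assumptions of Section II-A, the following hold in both models for every $\alpha>0$.

(i) Apart from the $N$ scalar maximizations, an iteration takes $O(|\mathcal D|N^2|V||E|)$ operations in the PINC model and $O(|\mathcal D|(|V|^4+N))$ operations in the nested model.

(ii) The activity rates $x(\tau)$ converge to a feasible vector $\hat x$. The session rates $R(\tau)$ converge to $A\hat x$, which solves (2).

(iii) For every $T\ge1$, the average $\bar R=\frac1T\sum_{\tau=1}^TR(\tau)$ satisfies

$$U(\bar R)\ge U^*-\frac{4\alpha\Gamma^2}{T},\qquad \frac{\bar R}{1+\sqrt n\,Q/T}\in\mathcal R.$$

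(iv) For every priced link $e$ and all $0\le T_0<T$,

$$\sum_{\tau=T_0+1}^T\big(\ell_e(\tau)-C_e\big)\le QF_e.$$

Part (i) is proved in Section V, and the other parts in Appendix D. In the PINC model, part (iv) shows that an initially empty fluid queue at link $e$ never exceeds $QC_e$.

*Corollary 1:* Let $U_i(R_i)=\omega_i\ln R_i$, where $\omega_i>0$ and $\sum_i\omega_i=1$, and take $\alpha=\sqrt n/\Gamma$. After

$$T=\lceil20\sqrt n\,\Gamma/\varepsilon\rceil$$

iterations, the scaled vector in Theorem 2(iii) lies in $\mathcal R$ and has utility at least $U^*-\varepsilon$. This number of iterations does not depend on the capacities.

*Proof:* Here $\Omega=1$ and $Q=16\Gamma$. The loss is at most $4\sqrt n\,\Gamma/T+\ln(1+16\sqrt n\,\Gamma/T)\le\varepsilon$. ■

## V. Implementation Details

Write $Z=1+\sum_{\sigma\in\mathcal D}Z_\sigma$, grouping the terms of (3) by scale. It suffices to evaluate each $Z_\sigma$ quickly. Applying the chain rule to the operations in reverse order then gives all derivatives in (4) at a constant multiple of the cost [18]. Each operation is reversed at the node that performed it, and each message is answered by one message in the opposite direction.

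### A. Computing the Loads in the PINC Model

Fix $\sigma$ and keep only the links with $C_e\ge\sigma$. Let $W(u,v)$ be the sum of $\prod_{e\in P}w_e^\sigma$ over the paths $P$ from $u$ to $v$, so that $W(u,u)=1$.

Given values $f(a)$ at the nodes, the sums $f'(b)=\sum_af(a)W(a,b)$ satisfy

$$f'(b)=f(b)+\sum_{e=(a,b)}f'(a)w_e^\sigma.$$

One *sweep* in topological order computes them, with $O(|E|)$ operations and one message per link. A sweep in the reverse order computes $\sum_bW(a,b)f(b)$ for all $a$. After $2|V|+N$ sweeps, every node $a$ knows $W(\cdot,a)$, $W(a,\cdot)$ and

$$I_i(a)=g_i^\sigma W(s_i,a),\qquad O_i(a)=W(a,t_i).$$

Once $u=v_3$ and $v=v_4$ are fixed, each pattern separates into the arc 34 and two independent halves. Their sums are

$$\begin{aligned}
\Phi_{ij}(u,v)&=\sum_bW(v,b)O_j(b)\sum_aI_i(a)W(a,u)W(a,b),\\
J_{ij}(u,v)&=\sum_aW(a,v)I_i(a)\sum_bW(a,b)I_j(b)W(b,u),\\
J'_{ij}(u,v)&=\sum_aW(v,a)O_j(a)\sum_bW(a,b)O_i(b)W(u,b).
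\end{aligned}$$

For the butterfly, $\Phi_{ij}$ sums over $(v_1,v_5)$ and $\Phi_{ji}$ over $(v_2,v_6)$. For the grail, $J_{ij}$ sums over $(v_1,v_2)$ and $J'_{ij}$ over $(v_5,v_6)$. Placements have no disjointness requirement, so

$$Z_\sigma=\sum_iI_i(t_i)+\sum_{i\ne j}\sum_{u,v}W(u,v)\big[\Phi_{ij}\Phi_{ji}+J_{ij}J'_{ij}\big](u,v).$$

For fixed $i,j,u$, each half is obtained for all $v$ by two sweeps and local multiplications. The contributions of the nodes are added along a spanning tree. The cost is $O(N^2|V||E|)$ per scale, and only adjacent nodes communicate.

### B. Computing the Loads in the Nested Model

Fix $\sigma$. Put $m_{uv}=w_{(u,v)}^\sigma$ if $(u,v)\in\mathcal V$ and $F_{uv}\ge\sigma$. Put $m_{uu}=1$, and $m_{uv}=0$ in all other cases. Let $\bar m_{uv}=1/m_{uv}$ when $m_{uv}\ne0$, and $\bar m_{uv}=0$ otherwise.

The endpoints of each output are joined by a chain of inputs. Hence an activity whose inputs have width at least $\sigma$ also has outputs of width at least $\sigma$.

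Deliveries contribute $\sum_ig_i^\sigma m_{s_it_i}$ to $Z_\sigma$, and splices contribute $\sum_{a\prec b\prec d}m_{ab}m_{bd}\bar m_{ad}$.

For either pattern, the seven inputs and two outputs together form the complete bipartite graph $K_{3,3}$. Abbreviating $m_{v_av_b}$ by its numerical indices, the butterflies contribute

$$\sum_{v_1,v_2,v_4}\Big(\sum_{v_3}m_{13}m_{23}m_{34}\Big)\Big(\sum_{v_5}m_{15}m_{45}\bar m_{25}\Big)\Big(\sum_{v_6}m_{26}m_{46}\bar m_{16}\Big),$$

and the grails contribute

$$\sum_{v_1,v_3,v_5}\Big(\sum_{v_2}m_{12}m_{23}\bar m_{25}\Big)\Big(\sum_{v_4}m_{14}m_{34}m_{45}\Big)\Big(\sum_{v_6}m_{36}m_{56}\bar m_{16}\Big).$$

The cost is $O(|V|^4+N)$ per scale, which completes the proof of Theorem 2(i).

To divide this work, the nodes exchange their link weights. Each node then evaluates the terms in which it is the first vertex and returns their derivatives. This exchange is network-wide.

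### C. The Coding Scheme

A placement uses the XOR rule of Section II-B. By Theorem 1(b), every step of a nested scheme can also be realized by an XOR code, with untouched edges simply forwarding their bits.

It remains to compose the steps. Suppose an inner code delivers one bit for each edge used by an outer code. Process the nodes in a topological order of $G$. At node $v$, first decode the inner messages addressed to $v$. Then apply the outer code to obtain the messages leaving $v$, and finally apply the inner encoder.

The first operation needs no message originating at $v$ or later, because all edges point forward. It is correct because the inner code has zero error for every choice of messages. By induction, every finite sequence of steps defines a zero-error binary linear code on the original edges.

## VI. Gain and Complexity

### A. Gain

For $d\ge1$, define a network $G_d$ with nodes $a_\omega$ and $b_\omega$ for each binary word $\omega$ of length at most $d$. It has a *root link* $a_\emptyset\to b_\emptyset$. For each nonempty word $\omega$, let $\omega'$ be obtained by deleting its last bit and $\bar\omega$ by flipping that bit. Add the links

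$$a_\omega\to a_{\omega'},\qquad b_{\omega'}\to b_\omega,\qquad a_\omega\to b_{\bar\omega}.$$

All capacities are 1. The $N=2^d$ sessions are the pairs $(a_\omega,b_\omega)$ with $\omega$ of length $d$. The network has $4N-2$ nodes, each of degree at most four.

*Theorem 3:* On $G_d$, the nested region is $[0,1]^N$, which is the capacity region. A zero-error code in which each transmitted symbol depends on at most $k$ source symbols has $\sum_iR_i\le k$. In particular, $\sum_iR_i\le2$ on $\mathcal R_{\rm P}$.

*Proof:* For each word $\omega$ of length less than $d$, run at unit rate the butterfly activity

$$(v_1,\dots,v_6)=(a_{\omega0},a_{\omega1},a_\omega,b_\omega,b_{\omega1},b_{\omega0}).$$

It consumes $(a_\omega,b_\omega)$ and six physical links used by no other activity. It produces $(a_{\omega0},b_{\omega0})$ and $(a_{\omega1},b_{\omega1})$. Starting from the root link, these activities give every session rate 1.

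A path from $a_\omega$ that avoids the root link can enter the $b$-tree only at the sibling of a prefix of $\omega$. It therefore cannot reach $b_\omega$. The cut-set bound gives $R_i\le1$, which proves the first claim.

For the same reason, what a sink receives is determined by the root-link symbols and the symbols of the other sessions. Each decoded source symbol must thus influence some root-link symbol. In $L$ time units there are at most $L$ root-link symbols, so at most $kL$ source symbols are decoded. ■

For strictly increasing utilities, the nested version of Algorithm $\mathcal C$ therefore converges to total throughput $N$ on $G_d$. Algorithm $\mathcal A$ and the schemes of [9]–[11] achieve at most 2.

This gain is optimal up to a factor of two. In any network, each achievable $R_i$ is at most the maximum flow from $s_i$ to $t_i$. Hence $R/N$ is achievable by time-shared routing and lies in $\mathcal R_{\rm P}$.

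### B. Complexity

The step-size condition of [1, Theorem 2] contains a constant $\mathcal L$ that is at least the number of session paths. On a chain of $h$ doubled links there are $2^h$ such paths. Algorithm $\mathcal A$ stores a rate for each of them, and so does the pruned Algorithm $\mathcal B$ of [1].

Algorithm $\mathcal C$ retains $O(n)$ numbers between iterations, and $1/(\alpha\eta)=4B\Lambda$ is polynomial in the network size. In addition, (1) has $O(|V|^6+N)$ variables in the nested model. For rational data, membership in $\mathcal R_{\rm N}$ and its maximum weighted throughput can thus be determined exactly in polynomial time by linear programming.

## VII. Conclusion

In acyclic networks, the PINC optimum can be reached by a synchronous single-loop algorithm with polynomial work per iteration and $O(1/T)$ error. The same holds when two-symbol codes are nested to any depth, which can increase the throughput by a factor linear in the number of sessions. We do not claim that the nested region is the capacity region in general, or that it contains the regions of [9]–[11] on every network. Decoding delay, finite precision and asynchronous updates are not analyzed here.

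## Appendix A: Notation for the Proof of Theorem 2

Let $p=(\lambda,\nu)$ range over $P=\mathbb R_+^{\mathcal E}\times\mathbb R^N$. Unmarked norms are Euclidean. Define a matrix $M$ with idle column zero, and a vector $q(R)$, by

$$M_{c\sigma}=\Big(\big(\sigma H_{ec}/F_e\big)_e,\ \big(-\sigma A_{ic}/F_i\big)_i\Big),\qquad
q(R)=\Big((C_e/F_e)_e,\ (-R_i/F_i)_i\Big).$$

The Lagrangian is

$$L(y,R,p)=U(R)-p\cdot\big(My-q(R)\big).$$

We first check that

$$\|M_{c\sigma}\|^2\le\Lambda,\qquad \ln|\mathcal K|\le\Theta.\tag{5}$$

Every priced link or session with a nonzero entry in column $(c,\sigma)$ has width at least $\sigma$. Hence $\|M_{c\sigma}\|^2\le\|H_c\|^2+\|A_c\|^2$.

In the PINC model, the butterfly is covered by the paths 1346, 2345, 15 and 26, extended by terminal arcs. The grail is covered by 1236, 1456 and 2345. The image of each such path is a path of $G$. Thus $H_{ec}\le4$ and $\sum_eH_{ec}\le4h$, giving the bound $16h+2$. A placement is determined by its pattern, its sessions and eleven sequences of at most $h$ links. Therefore

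$$|\mathcal K|\le1+3N^2|E|(|E|+1)^{11h}\le e^\Theta.$$

In the nested model, an activity has at most seven inputs and two outputs, and deliveries have $\|H_c\|^2+\|A_c\|^2=2$. This gives the bound $7^2+2^2=53$. There are at most $N+|V|^3+2|V|^6$ activities, so again $|\mathcal K|\le e^\Theta$.

For $\zeta=(y,p)$ and $\zeta'=(y',p')$ in $Y\times P$ with $y'>0$, define

$$D(y,y')=\sum_ky_k\ln\frac{y_k}{y'_k},\qquad
\Psi_0(\zeta,\zeta')=\frac{D(y,y')}{\eta}+\frac{\|p-p'\|^2}{2\alpha},$$

$$\Psi(\zeta,\zeta')=\Psi_0(\zeta,\zeta')-(p-p')\cdot M(y-y').$$

Pinsker's inequality gives $\|y-y'\|_1^2\le2BD(y,y')$. By (5) and $\alpha\eta B\Lambda=1/4$,

$$|(p-p')\cdot M(y-y')|\le\|p-p'\|\sqrt{2B\Lambda D(y,y')}\le\tfrac12\Psi_0(\zeta,\zeta').$$

Consequently,

$$\tfrac12\Psi_0\le\Psi\le\tfrac32\Psi_0.\tag{6}$$

We write $\zeta(\tau)=(y(\tau),p(\tau))$. Since $y(0)$ is uniform, $D(y,y(0))\le B\Theta$ for every $y\in Y$.

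## Appendix B: Lemma 1

*Lemma 1:* There is $p^*\in P$ with $\|p^*\|\le\sqrt n\,\Omega$ such that $L(y,R,p^*)\le U^*$ for all $y\ge0$ and $R\ge0$.

*Proof:* Consider maximizing $U(R)$ subject to $x\ge0$, $Hx\le C$ and $R=Ax$. The constraints are affine, the optimum is finite, and routing gives a feasible point with $R>0$. By [20, Theorem 28.2], there are multipliers $\tilde\lambda\ge0$ and $\tilde\nu$ with

$$U(R)-\tilde\lambda\cdot(Hx-C)-\tilde\nu\cdot(R-Ax)\le U^*\qquad\text{for all }x,R\ge0.\tag{7}$$

Letting $x_c\to\infty$ shows that

$$\tilde\nu\cdot A_c\le\tilde\lambda\cdot H_c\qquad\text{for every activity }c.\tag{8}$$

Thus $\tilde\nu\cdot R^*\le\tilde\lambda\cdot C$. Taking $x=0$ and $R=R^*$ in (7) gives the reverse inequality. With $x=0$, (7) now says that $R^*$ maximizes $U(R)-\tilde\nu\cdot R$. It follows that $\tilde\nu\ge0$, and that $\tilde\nu_i\le U_i'(R_i^*)$ whenever $R_i^*>0$. Hence $\tilde\lambda\cdot C\le\Omega$.

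Set $p^*=((F_e\tilde\lambda_e)_e,(F_i\tilde\nu_i)_i)$. Then (7) is the required bound on $L$.

Associate with each session and each virtual link a widest path between its endpoints. In the PINC model, associate each priced link with itself. By (8), applied to paths or to splices and deliveries, each multiplier is at most the sum of $\tilde\lambda$ along its associated path. All capacities on that path are at least the corresponding width. Every coordinate of $p^*$ therefore lies between 0 and $\tilde\lambda\cdot C\le\Omega$. ■

## Appendix C: Lemma 2

*Lemma 2:* For every $\zeta=(y,p)\in Y\times P$ and $R\ge0$,

$$\begin{aligned}
&L(y,R,p(\tau+1))-L(y(\tau+1),R(\tau+1),p)\\
&\qquad\le\Psi(\zeta,\zeta(\tau))-\Psi(\zeta,\zeta(\tau+1))-\Psi(\zeta(\tau+1),\zeta(\tau)).
\end{aligned}$$

*Proof:* Use the superscripts $-$ and $+$ for times $\tau$ and $\tau+1$. By Step 1 and (3), $y_k^+$ is proportional to $y_k^-\exp(-\eta(M^{\mathsf T}p^-)_k)$. Since $y$ and $y^+$ have the same sum,

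$$p^-\cdot M(y^+-y)=\frac{D(y,y^-)-D(y,y^+)-D(y^+,y^-)}{\eta}.\tag{9}$$

Steps 3 and 4 make $p^+$ the projection of $p^-+\alpha(M(2y^+-y^-)-q(R^+))$ onto $P$. The projection inequality gives

$$(p-p^+)\cdot\big(M(2y^+-y^-)-q(R^+)\big)\le\frac{\|p-p^-\|^2-\|p-p^+\|^2-\|p^+-p^-\|^2}{2\alpha}.\tag{10}$$

The optimality condition in Step 4 says that $R_i^+$ maximizes $U_i(z)-\nu_i^+z/F_i$ over $z\ge0$. Thus

$$U(R)+p^+\cdot q(R)\le U(R^+)+p^+\cdot q(R^+).\tag{11}$$

By (11), the left side of the lemma is at most

$$p^+\cdot M(y^+-y)+(p-p^+)\cdot\big(My^+-q(R^+)\big).$$

This expression equals the sum of the left sides of (9) and (10), plus

$$(p-p^+)\cdot M(y-y^+)-(p-p^-)\cdot M(y-y^-)+(p^+-p^-)\cdot M(y^+-y^-).$$

Substituting (9) and (10) proves the lemma. ■

## Appendix D: Proof of Theorem 2

Call $y^*\in Y$ *optimal* if it represents a feasible $x^*$ with $U(Ax^*)=U^*$. Such vectors exist by Proposition 2. Each satisfies

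$$L(y^*,Ax^*,p)\ge U^*\qquad\text{for all }p\in P.\tag{12}$$

*Part (iv).* Apply Lemma 2 with $\zeta^*=(y^*,p^*)$ and $R=Ax^*$. Its left side is nonnegative by Lemma 1 and (12). Hence

$$\Psi(\zeta^*,\zeta(\tau+1))+\Psi(\zeta(\tau+1),\zeta(\tau))\le\Psi(\zeta^*,\zeta(\tau)).\tag{13}$$

By (6),

$$\|p(\tau)-p^*\|^2\le\frac{6\alpha B\Theta}{\eta}+3\|p^*\|^2=24\alpha^2\Gamma^2+3\|p^*\|^2.$$

Thus $\|p(\tau)-p^*\|\le5\alpha\Gamma+2\sqrt n\,\Omega$. Summing the price updates gives, coordinatewise,

$$\sum_{\tau=T_0+1}^T\big(My(\tau)-q(R(\tau))\big)\le\frac{p(T)-p(T_0)}{\alpha}-M\big(y(T)-y(T_0)\big).\tag{14}$$

The last term has norm at most $2B\sqrt\Lambda\le2\Gamma$. The right side therefore has norm at most $Q$. The link coordinates of (14) prove (iv).

*Part (iii).* Sum Lemma 2 over $\tau=0,\dots,T-1$ with $\zeta=(y^*,0)$ and $R=Ax^*$. By (12) and $p(0)=0$,

$$\sum_{\tau=1}^T\big(U^*-U(R(\tau))\big)\le\frac{B\Theta}{\eta}=4\alpha\Gamma^2.$$

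Concavity gives the utility bound.

Let $\bar y$ be the average of $y(1),\dots,y(T)$, and let $\xi=[M\bar y-q(\bar R)]^+$. By (14), $\|\xi\|_1\le\sqrt n\,Q/T$. Under $\bar y$, priced link $e$ has a deficit of $F_e\xi_e$, and session $i$ falls short of $\bar R_i$ by $F_i\xi_i$.

Cover each deficit by adding capacity and routing along the associated path from Lemma 1. A physical link on such a path has capacity at least the corresponding width. Its capacity therefore grows by a factor of at most $1+\|\xi\|_1$ in total. Scaling all activity rates down and using Proposition 1 gives $\bar R/(1+\sqrt n\,Q/T)\in\mathcal R$.

*Part (ii).* By (13), (6) and Pinsker's inequality, the sequence $\zeta(\tau)$ is bounded and $\zeta(\tau+1)-\zeta(\tau)\to0$. Step 4 then gives $R(\tau)-Ax(\tau)\to0$.

Let $(\hat y,\hat p)$ be a cluster point, let $\hat y$ represent $\hat x$, and put $\hat R=A\hat x$. Passing to the limit in Step 3 shows that $\hat x$ is feasible and that

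$$\hat p\cdot\big(M\hat y-q(\hat R)\big)=0.$$

By (11) and upper semicontinuity, $\hat R$ maximizes $U(R)+\hat p\cdot q(R)$.

If $\hat y_k>0$, then $y_k(\tau+1)/y_k(\tau)\to1$ along the chosen subsequence. The multiplicative update therefore makes $M^{\mathsf T}\hat p$ constant on the support of $\hat y$. For any optimal $y^*$, the sequence $D(y^*,y(\tau))$ is bounded by (13). So the support of $y^*$ is contained in that of $\hat y$. Both vectors have sum $B$, and hence

$$\hat p\cdot M\hat y=\hat p\cdot My^*.\tag{15}$$

It follows that

$$U(\hat R)=L(\hat y,\hat R,\hat p)\ge L(y^*,Ax^*,\hat p)\ge U^*.$$

Thus $\hat y$ is optimal.

Finally, we adapt the standard two-cluster-point argument of Opial. Let $(\check y,\check p)$ be another cluster point. Then $\check y$ is also optimal, and $\hat y$ and $\check y$ have the same support. By (13), the difference $\Psi((\hat y,p^*),\zeta(\tau))-\Psi((\check y,p^*),\zeta(\tau))$ converges. Up to a constant, it equals

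$$\frac{D(\hat y,y(\tau))-D(\check y,y(\tau))}{\eta}+p(\tau)\cdot M(\hat y-\check y).$$

By (15), its limits along the two subsequences are $-D(\check y,\hat y)/\eta$ and $D(\hat y,\check y)/\eta$. These agree only if $\hat y=\check y$. So $y(\tau)$ converges, and with it $x(\tau)$ and $R(\tau)$. ■

## Appendix E: Proof of Proposition 1

*PINC model.* Given a PICC, replace each link by as many parallel edges as its load. Each triple can be distributed over these edges so that no edge is used more than twice. By Theorem 1(a) and (b), there are two session paths or a placement with no greater load.

Conversely, the patterns contain the following triples, extended by terminal arcs.

| Pattern | First triple | Second triple |
|---|---|---|
| Butterfly | 1346, 2345, 26 | 1346, 2345, 15 |
| Grail | 1456, 2345, 236 | 1236, 2345, 145 |

Their images under a placement $c$ form a PICC. If this PICC uses $e$, then $H_{ec}\ge1$. If all three paths of a triple use $e$, then $H_{ec}\ge2$, since no arc of the pattern lies on all three. The PICC thus has no greater load than the placement, which proves (1).

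Rates can be reduced individually by replacing part of a placement with the path of one of its sessions, and by reducing path rates.

*Nested model.* A step that creates one edge contains a path, which can be spliced. A step that creates two edges contains two edge-disjoint paths or an edge-disjoint placement, by Theorem 1(b). In the latter case, splice each of the eleven paths, apply the coding activity, and splice its outputs with the terminal paths. Every step is therefore reproduced by activities with no greater net load.

Add these activities and the final deliveries, and divide by the duration. The result is a feasible $x$. The set in (1) is a polyhedron and hence closed, so it contains $\mathcal R_{\rm N}$.

Conversely, let $x$ be feasible. Its activities may supply one another cyclically, so we start with a reserve. Put

$$m=\Big\lceil|E|+2\sum_c(x_c+1)\Big\rceil,\qquad L_0=\Big\lceil m|V|^2\big/\min_{e\in E}C_e\Big\rceil,$$

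and take duration $L+L_0$. The capacity of $L_0$ time units suffices to create $m$ copies of every virtual link by splicing.

Now run rounds $t=1,\dots,L$. In round $t$, perform each activity $c$ until it has been performed $\lfloor tx_c\rfloor$ times in total. Splices and coding activities are steps, and a delivery sets an edge aside for its session.

At any moment of round $t$, activity $c$ has drawn its inputs at most $tx_c$ times. It has returned its outputs at least $(t-1)x_c-1$ times. Besides the reserve, at least $tC_e-|E|$ copies of virtual link $e$ were present initially. The number of remaining copies is therefore at least

$$m-|E|+t(C-Hx)_e-2\sum_c(x_c+1)\ge0.$$

So every required input is available. As $L\to\infty$, the resulting rates tend to $Ax$, which proves (1). Rates can be reduced individually by reducing deliveries. ■

## Appendix F: Proof of Proposition 2

It suffices to find a feasible $x$ with $Ax=R$ and

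$$\sum_c\frac{x_c}{b_c}\le\frac B2,\tag{16}$$

using only activities that have an input. For such an activity, $b_c$ is the capacity of a physical link. We can then take $\sigma=2^{\lfloor\log_2b_c\rfloor}\in\mathcal D$, set $y_{c\sigma}=x_c/\sigma\le2x_c/b_c$, and assign the remaining mass to the idle element.

*PINC model.* Every feasible $x$ satisfies

$$\sum_c\frac{x_c}{b_c}\le\sum_c x_c\sum_{e\in E}\frac{H_{ec}}{C_e}\le|E|.$$

*Nested model.* We remove degenerate activities and then charge the others to cuts of small capacity.

*Step 1: Degenerate activities.* Call a coding activity *degenerate* if one of the first five inner arcs listed in Section II-B has equal endpoints. Its outputs can then be obtained from disjoint pairs of inputs, as follows.

| Pattern | Equality | Inputs giving $(v_1,v_6)$ | Inputs giving $(v_2,v_5)$ |
|---|---|---|---|
| Butterfly | $v_1=v_3$ | 34, 46 | 23, 15 |
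| Butterfly | $v_2=v_3$ | 13, 26 | 34, 45 |
| Butterfly | $v_3=v_4$ | 13, 46 | 23, 45 |
| Butterfly | $v_4=v_5$ | 15, 46 | 23, 34 |
| Butterfly | $v_4=v_6$ | 13, 34 | 26, 45 |
| Grail | $v_1=v_2$ | 23, 36 | 14, 45 |
| Grail | $v_2=v_3$ | 12, 36 | 34, 45 |
| Grail | $v_3=v_4$ | 14, 36 | 23, 45 |
| Grail | $v_4=v_5$ | 14, 56 | 23, 34 |
| Grail | $v_5=v_6$ | 14, 45 | 23, 36 |

Each degenerate activity can thus be replaced by at most two splices without increasing any net load. Assume that $x$ uses no degenerate activity.

*Step 2: Cuts.* A pair $(u,v)$ *leaves* $S\subseteq V$ if $u\in S$ and $v\notin S$. Let $\Delta_S(c)$ be the number of inputs of $c$ leaving $S$ minus the number of outputs leaving $S$.

We have $\Delta_S(c)\ge0$. Indeed, if an output leaves $S$, so does an input on a chain joining its endpoints. If two outputs leave $S$, then $v_1,v_2\in S$ and $v_5,v_6\notin S$. In that case the arc-disjoint chains 15 and 26 of the butterfly, or 145 and 236 of the grail, provide two inputs leaving $S$.

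Summing $Hx\le C$ over the virtual links leaving $S$ gives

$$\sum_c\Delta_S(c)x_c\le\sum_{e\in E:\ e\text{ leaves }S}C_e.\tag{17}$$

Fix $\theta>0$, and call a physical link *wide* if its capacity exceeds $\theta$. Let $S_u^+$ be the set of nodes reachable from $u$ along wide links, including $u$. Let $S_v^-$ be the set of nodes other than $v$ that cannot reach $v$ along wide links. No wide link leaves any of these $2|V|$ sets.

*Step 3: Each narrow activity is charged to one of these sets.* Suppose $x_c>0$ and $b_c\le\theta$. Then $c$ has an input $(u,v)$ with $F_{uv}\le\theta$. This input leaves both $S_u^+$ and $S_v^-$. We claim that $\Delta_S(c)\ge1$ for one of these two sets $S$.

If $u$ strictly follows the tails of all outputs, no output leaves $S_u^+$, and the claim holds. If $v$ strictly precedes the heads of all outputs, no output leaves $S_v^-$, and it holds again. These two cases cover deliveries and splices. They cover all inputs of a nondegenerate grail, where $v_1\prec\dots\prec v_6$. They also cover the first five inputs of a nondegenerate butterfly.

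The remaining inputs are the butterfly arcs 15 and 26, which are symmetric. Suppose 15 leaves $S=S_{v_1}^+$.

- If no output leaves $S$, then $\Delta_S(c)\ge1$.
- If exactly one output leaves $S$, the corresponding chain 1346 or 2345 supplies a second input leaving $S$.
- If both outputs leave $S$, then so do 15, 26 and an arc of 1346.

This proves the claim.

*Step 4: Summation.* Adding (17) over the $2|V|$ sets yields

$$\sum_{c:\ b_c\le\theta}x_c\le2|V|\sum_{e\in E:\ C_e\le\theta}C_e.$$

Multiply by $\theta^{-2}$ and integrate over $\theta>0$. The left side becomes $\sum_cx_c/b_c$, and the right side becomes $2|V||E|=B/2$. This is (16). ■

## References

[1] A. Khreishah, C.-C. Wang, and N. B. Shroff, "Rate control with pairwise inter-session network coding," *IEEE/ACM Trans. on Networking*, vol. 18, no. 3, 2010.

[2] F. P. Kelly, A. Maulloo, and D. Tan, "Rate control in communication networks: Shadow prices, proportional fairness and stability," *Journal of the Operational Research Society*, vol. 49, pp. 237–252, 1998.

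[3] C.-C. Wang and N. B. Shroff, "Beyond the butterfly – a graph-theoretic characterization of the feasibility of network coding with two simple unicast sessions," in *Proc. IEEE Int'l Symp. Inform. Theory*, 2007.

[4] K. Cai, K. B. Letaief, P. Fan, and R. Feng, "On the solvability of 2-pair unicast networks — a cut-based characterization," arXiv:1007.0465, 2010.

[5] X. Lin and N. B. Shroff, "Utility maximization for communication networks with multi-path routing," *IEEE Trans. on Automatic Control*, vol. 51, no. 5, pp. 766–781, 2006.

[6] H. Yu and M. J. Neely, "A simple parallel algorithm with an $O(1/t)$ convergence rate for general convex programs," *SIAM J. on Optimization*, vol. 27, 2017.

[7] J. Chen and I. Loris, "On starting and stopping criteria for nested primal-dual iterations," arXiv:1806.07677, 2018.

[8] A. Chambolle and T. Pock, "On the ergodic convergence rates of a first-order primal–dual algorithm," *Mathematical Programming*, vol. 159, 2016.

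[9] D. Traskov, N. Ratnakar, D. S. Lun, R. Koetter, and M. Médard, "Network coding for multiple unicasts: An approach based on linear optimization," in *Proc. IEEE Int'l Symp. Inform. Theory*, 2006.

[10] A. Eryilmaz and D. S. Lun, "Control for inter-session network coding," in *Proc. NetCod*, 2007.

[11] T. Ho, Y. Chang, and K. J. Han, "On constructive network coding for multiple unicasts," in *44th Allerton Conf.*, 2006. See also "Polynomial-time algorithms for coding across multiple unicasts," arXiv:cs/0604096.

[12] Y. Cui, M. Médard, E. Yeh, D. Leith, and K. Duffy, "Optimization-based linear network coding for general connections of continuous flows," arXiv:1502.06601, 2015.

[13] Z. Li and B. Li, "Network coding: The case of multiple unicast sessions," in *42nd Allerton Conf.*, 2004.

[14] M. Braverman, S. Garg, and A. Schvartzman, "Coding in undirected graphs is either very helpful or not helpful at all," in *Proc. ITCS*, 2017.

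[15] E. Takimoto and M. K. Warmuth, "Path kernels and multiplicative updates," *J. of Machine Learning Research*, vol. 4, 2003.

[16] D. Xu, M. Chiang, and J. Rexford, "Link-state routing with hop-by-hop forwarding can achieve optimal traffic engineering," *IEEE/ACM Trans. on Networking*, vol. 19, no. 6, 2011.

[17] N. Garg and J. Könemann, "Faster and simpler algorithms for multicommodity flow and other fractional packing problems," *SIAM J. on Computing*, vol. 37, no. 2, 2007.

[18] W. Baur and V. Strassen, "The complexity of partial derivatives," *Theoretical Computer Science*, vol. 22, 1983.

[19] F. Orabona, "Last-iterate convergence of optimistic multiplicative weight update," arXiv:2606.11773, 2026.

[20] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.
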